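\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\bK}{\mathbb{K}}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Rad}{\widehat{\mathfrak{R}}}
\newcommand{\disc}{\mathrm{disc}_{\cH,\ell}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\h}{\widehat}
\newcommand{\e}{\epsilon}
\newcommand{\edgan}{\textsc{EDGAN}}
\newcommand{\redgan}{\textsc{REDGAN}}

\title{Optimal Guarantees for Learning Ensembles Using Discrepancy}
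\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \edgan\ algorithm of Adlam, Cortes, Mohri and Zhang mixes $p$
pre-trained generators by minimizing an empirical discrepancy. Its
guarantee involves the Rademacher complexity of the discriminators on the
$n$ real examples, and is vacuous for rich hypothesis sets. We remove this
dependence. For every hypothesis set and every bounded loss, we learn a
mixture of the given generators whose discrepancy is at most $3-2/p$ times
that of the best mixture, plus $O(\sqrt{(p+\log(1/\delta))/n})$. Both the
constant and the rate are optimal, and we determine the minimax remainder
for every leading constant. A variant also retains the \edgan\ guarantee, up
to an absolute factor. Covering arguments lose a factor $\sqrt{\log(n/p)}$ in
this problem. We show that this loss is unavoidable for estimators that leave
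the set of mixtures to reach the constant $2$. Our results concern sample
size; the algorithm is not computationally efficient.
\end{abstract}

\section{Introduction}

A single generative adversarial network (GAN) often misses part of the real
distribution $\bP_r$, and mixing several generators is a simple remedy.
Adlam et al.~\cite{adlam} select the mixture weights $\alpha$ with the
\emph{discrepancy} of \cite{mansour}, a distance tailored to a hypothesis
set $\cH$ and a loss $\ell\le M$. Write $D(\alpha)$ for the discrepancy
between the mixture and $\bP_r$, and $D^*$ for its minimum. Their main
learning guarantee \cite[Theorem~5]{adlam} concerns the empirical minimizer
$\h\alpha$, called \edgan. With $n$ examples from $\bP_r$ and from each of
the $p$ generators, with probability $1-\delta$,
\begin{equation}\label{eq:source}
D(\h\alpha)-D^*=O\Big(\Rad_S(\ell_\cH)+M\sqrt{\log(p/\delta)/n}\Big),
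\end{equation}
where $\Rad_S(\ell_\cH)$ is the largest Rademacher complexity of the
discriminators over the $p+1$ samples.

Synthetic examples can be produced at will, but real ones are scarce.
Bound~\eqref{eq:source} asks for enough real data to control every
discriminator, although only $p$ numbers are being learned. How much real
data does the task itself require?

We answer this question with a refined ensemble algorithm, \redgan. For
arbitrary $\cH$, $\ell$ and generators, its output $\h\beta$ satisfies
\begin{equation}\label{eq:intro}
D(\h\beta)\le\Big(3-\frac2p\Big)D^*+CM\sqrt{\frac{p+\log(1/\delta)}{n}}
\end{equation}
with probability $1-\delta$, where $C$ is an absolute constant. When the
generators are known only through samples, a term depending on the synthetic
data alone is added, and one estimator achieves this bound and
\eqref{eq:source} together. A leading constant above one is the necessary
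price for removing the complexity term: for any constant below $3-2/p$, the
worst-case remainder does not tend to zero. The rate $\sqrt{p/n}$ is optimal
for every leading constant.

The closest earlier work is on density estimation in total variation, which
is one particular discrepancy. There, the minimum distance estimate
\cite{yatracos,dl} competes with the best mixture with constant $3$ and
remainder $O(\sqrt{p/n})$. The reason is that the sets separating two
mixtures form a class of VC dimension at most $p$. The discriminators of a
general discrepancy have no such structure, and the bounds of Baraud
\cite{baraud} for general losses depend on the complexity of the tests used.
Aamand et al.~\cite{aacs} showed that $3-2/p$ is the best constant in total
variation for a mixture that competes with the best \emph{single} candidate;
see also \cite{ms} for $p=2$, and \cite{aacssz}. Our benchmark is the best
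mixture, which can be far better than every single candidate.

Estimators that may leave the set of mixtures reach the constant $2$
\cite{bkm,bbekm}. For $K$ candidates, the optimal remainder
$O(\sqrt{\log(K/\delta)/n})$ was recently obtained in \cite{kst,aacssz}, and
Kale et al.~\cite{kst} observe that their idealized algorithm extends to
other convex Lipschitz distances. On a net of the simplex, this leads to the
remainder $\sqrt{p\log(n/p)/n}$. The same logarithm appears if one tests all
pairs in a net and returns to the simplex through the classical bound $2-2/p$
on projection and expansion constants \cite{bohnenblust,grunbaum}. To our
knowledge, the rate $\sqrt{p/n}$ was not known for general discrepancies even
with the constant $3$. The logarithm is not merely a weakness of these
analyses: we prove that no estimator avoids it at the constant $2$. Removing
it at $3-2/p$ relies on a stability property of the configurations for which
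that constant is nearly tight.

Section~\ref{sec:disc} introduces the setting and the two geometric facts we
need. Section~\ref{sec:alg} presents the algorithm and its guarantees, and
Section~\ref{sec:lower} the lower bounds. All proofs are in
Appendix~\ref{app:proofs}.

\section{Discrepancy}\label{sec:disc}

Let $\ell$ take values in $[0,M]$, let
$\ell_\cH=\{x\mapsto\ell(h(x),h'(x)):h,h'\in\cH\}$ consist of measurable
functions, and put $\cF=\ell_\cH\cup(-\ell_\cH)$. Writing $\bP f$ for the
mean of $f$ under $\bP$, the discrepancy is
\[
\disc(\bP,\bQ)=\sup_{f\in\cF}\,(\bP f-\bQ f).
\]
Our upper bounds use only the boundedness of $\ell_\cH$, so they hold for
every bounded integral probability metric. The generators have distributions
$\bP_1,\dots,\bP_p$, with $p\ge2$. For $\alpha,\beta$ in the simplex
$\Delta\subset\Rset^p$, set
\[
\bP_\alpha=\sum_k\alpha_k\bP_k,\quad
D(\alpha)=\disc(\bP_\alpha,\bP_r),\quad
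\|\alpha-\beta\|=\disc(\bP_\alpha,\bP_\beta),\quad
\kappa=2-\frac2p .
\]
Then $\|\cdot\|$ is a seminorm on a space of dimension $p-1$, and $D$ is
$1$-Lipschitz for it. The letter $C$ denotes absolute constants that may
change from line to line.

\subsection{Rich hypothesis sets}

The complexity term in \eqref{eq:source} reflects a real failure of empirical
minimization. Take the squared loss and all $\{0,1\}$-valued hypotheses on
$\{1,\dots,2m\}$, so that $\disc$ is total variation. Let $\bP_1=\bP_r$ be
uniform, and let $\bP_2$ be uniform on $\{1,\dots,m\}$. Take $n$ odd and
$m\gg n^2$. For a real sample $S$ of distinct points, the discrepancy between
$\bP_\alpha$ and the empirical distribution is $1-\bP_\alpha(S)$. It is
minimized by $\bP_2$ whenever most of $S$ lies in $\{1,\dots,m\}$. So even
with exactly known generators, $D(\h\alpha)=1/2$ with probability close to
$1/2$, while $D^*=0$. In the same example, \eqref{eq:intro} gives
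$O(1/\sqrt n)$.

\subsection{Obstructions and compression}\label{sec:geom}

Following Bousquet et al.~\cite{bkm,bbekm}, we maintain a growing lower bound
on the distances $D(\alpha)$ and track a shrinking convex set of dual
objects. Let $p\ge3$, and let $F$ and $\Lambda\subset\Delta$ be finite nonempty
sets. For each $f\in F$, let $v_f\colon\Delta\to\Rset$ be affine, with
$|v_f|\le100$ on $\Lambda$. In the algorithm, $v_f(\alpha)$ is a rescaling of
$\bP_\alpha f$, and $u\colon\Lambda\to[1,\infty)$ is a rescaled lower bound on
$D$. We seek $\beta\in\Delta$ with $v_f(\alpha)-v_f(\beta)\le\kappa u(\alpha)$
for all $(f,\alpha)$.

For a distribution $\mu$ of $(f,\alpha)$ on $F\times\Lambda$, define
\[
V(\mu)=\min_{\beta\in\Delta}\E_\mu[v_f(\alpha)-v_f(\beta)],\qquad
\cM(u)=\{\mu:V(\mu)\ge\kappa\,\E_\mu u(\alpha)\}.
\]
We call the elements of $\cM(u)$ \emph{obstructions}. Since $V$ is concave and
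continuous, $\cM(u)$ is convex and compact. It shrinks when $u$ increases. We
say that $u$ has \emph{precision} $\sigma>0$ if there are $y_f\in\Rset$ and
$a_f,b_\alpha\ge0$ such that
\begin{equation}\label{eq:prec}
|v_f(\alpha)-y_f|\le u(\alpha)+a_f+b_\alpha\ \text{ on }F\times\Lambda,
\qquad
\E_\mu[a_f+b_\alpha]\le\sigma\ \text{ for all }\mu\in\cM(u).
\end{equation}
The errors need to be small only on average, and only under obstructions.
This is enough.

\begin{proposition}\label{prop:center}
If $u$ has precision $\sigma$, then some $\beta\in\Delta$ satisfies
$v_f(\alpha)-v_f(\beta)\le\kappa u(\alpha)+400\sigma$ for all
$(f,\alpha)\in F\times\Lambda$.
\end{proposition}

The next result is the core of the paper. It shows that the error can be
halved using discriminators of average description length $O(p)$, however
small $\sigma$ is. A net would require length $p\log(1/\sigma)$.

\begin{proposition}\label{prop:compress}
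Let $u$ have precision $\sigma$. There exist a probability vector
$(\lambda_\omega)$ on a finite set, maps $q_\omega\colon F\to F$, positive
probability vectors $\pi_\omega$ on $F$, and numbers $c_f\in\Rset$ and
$b'_\alpha\ge0$ such that
\begin{equation}\label{eq:approx}
\Big|v_f(\alpha)-\sum_\omega\lambda_\omega v_{q_\omega(f)}(\alpha)-c_f\Big|
\le b'_\alpha\quad\text{on }F\times\Lambda.
\end{equation}
Moreover, with
$\len(f)=-\sum_\omega\lambda_\omega\log\pi_\omega(q_\omega(f))$ and an
absolute constant $C_0$,
\[
\E_\mu b'_\alpha\le\sigma/2\quad\text{and}\quad\E_\mu\len(f)\le C_0\,p
\qquad\text{for all }\mu\in\cM(u).
\]
\end{proposition}

\section{Algorithms}\label{sec:alg}

We first treat known generator distributions, and then generators known
through samples. Throughout, $\delta\in(0,1)$ and
$\e=\sqrt{(p+\log(1/\delta))/n}$.

\subsection{\redgan\ algorithm}

Rescale so that $M=1$. Assume $p\ge3$ and $\e\le1/2$; the other cases are
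elementary and are treated in the proof. Fix finite sets $F_0,F\subset\cF$
with $|F_0|\le21^p$ such that, for all $\alpha,\beta\in\Delta$,
\begin{equation}\label{eq:nets}
\max_{f\in F_0}|\bP_\alpha f-\bP_\beta f|\ge0.9\|\alpha-\beta\|,\qquad
\max_{f\in F}(\bP_\alpha f-\bP_\beta f)\ge\|\alpha-\beta\|-\e .
\end{equation}
Let $J=\lfloor\log_2n\rfloor-1$. For $j=0,\dots,J$, take disjoint blocks of
$m_j=\lfloor n2^{-j-1}\rfloor$ real examples, with empirical distributions
$\h\bP^{(j)}$, and put $\delta_j=\delta4^{-j-1}$.

\begin{enumerate}
\item \emph{Localization.} Let $\alpha_0$ minimize
$d_0(\alpha)=\max_{f\in F_0}|\bP_\alpha f-\h\bP^{(0)}f|$ over $\Delta$, and put
$\rho=d_0(\alpha_0)+\e$. Let $\Lambda$ be a finite $\e$-net of the ball
$\{\alpha\in\Delta:\|\alpha-\alpha_0\|\le100\rho\}$, contained in it. Set
\[
v_f(\alpha)=(\bP_\alpha f-\bP_{\alpha_0}f)/\rho,\qquad
u=(d_0+\e)/\rho,\qquad\sigma=100 .
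\]
\item \emph{Refinement.} For $j=J,J-1,\dots,1$, apply
Proposition~\ref{prop:compress} to $(u,\sigma)$. Put
$\tilde f=\sum_\omega\lambda_\omega q_\omega(f)$ and
$a'_f=\rho^{-1}\sqrt{(\len(f)+\log(3/\delta_j))/m_j}$, and update
\begin{align*}
u(\alpha)&\gets\max\Big\{u(\alpha),\ \max_{f\in F}
 \big(\rho^{-1}|\bP_\alpha\tilde f-\h\bP^{(j)}\tilde f|-a'_f\big)\Big\},\\
\sigma&\gets\sigma/2+\rho^{-1}\sqrt{(C_0p+\log(3/\delta_j))/m_j}.
\end{align*}
\item \emph{Output.} If $\min_\Lambda u\ge5$, return $\h\beta=\alpha_0$.
Otherwise, return the point $\h\beta$ given by Proposition~\ref{prop:center}.
\end{enumerate}

\begin{theorem}\label{th:main}
For every $\cH$, every loss with values in $[0,M]$, and all
$\bP_1,\dots,\bP_p,\bP_r$, with probability at least $1-\delta$ over $n$ real
examples,
\[
\disc(\bP_{\h\beta},\bP_r)\le
\Big(3-\frac2p\Big)\min_{\alpha\in\Delta}\disc(\bP_\alpha,\bP_r)
+CM\sqrt{\frac{p+\log(1/\delta)}{n}} .
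\]
Furthermore, $\E\,\disc(\bP_{\h\beta},\bP_r)$ satisfies the same bound.
\end{theorem}

\subsection{Sampled generators}

Suppose now that we have a real sample $S_r$ of size $n$ and an independent
sample $S_k$ of size $N$ from each generator. As in \cite{adlam}, let
$\Rad_S(\cG)=\frac2{|S|}\E\sup_{g\in\cG}\sum_i\varepsilon_ig(x_i)$, with
independent uniform signs $\varepsilon_i$. Put
\[
\Gamma_r=\Rad_{S_r}(\ell_\cH)+3M\sqrt{\tfrac{\log(8(p+1)/\delta)}{2n}},\qquad
\Gamma_g=\max_k\Rad_{S_k}(\ell_\cH)+3M\sqrt{\tfrac{\log(8(p+1)/\delta)}{2N}} .
\]
Let $\h D(\alpha)$ be the discrepancy between the empirical mixture and the
empirical real distribution, and let $\h\alpha$ be its minimizer, the \edgan\
solution. Run \redgan\ on the empirical generator distributions, with
parameter $\delta/2$, to obtain $\h\beta$. Return $\tilde\alpha=\h\beta$ if
$\h D(\h\beta)\le\h D(\h\alpha)+2(\Gamma_r+\Gamma_g)$, and
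$\tilde\alpha=\h\alpha$ otherwise.

\begin{theorem}\label{th:both}
With probability at least $1-\delta$,
\[
D(\tilde\alpha)-D^*\le4\Gamma_g+
\min\bigg\{4\Gamma_r,\ \Big(2-\frac2p\Big)D^*
+CM\sqrt{\frac{p+\log(1/\delta)}{n}}\bigg\}.
\]
\end{theorem}

For $N=n$, the first term of the minimum recovers \eqref{eq:source}. With the
second, the complexity of $\cH$ is paid for by synthetic examples only.

\section{Lower bounds}\label{sec:lower}

For a leading constant $c\ge1$, define the minimax remainder
\[
\mathcal R_c(n,p)=\sup_{\cH,\,\ell,\,\bP_1,\dots,\bP_p}\ \inf_{\h\beta}\
\sup_{\bP_r}\ \big\{\E D(\h\beta)-cD^*\big\}.
\]
Here $\ell$ takes values in $[0,1]$, and $\h\beta\in\Delta$ may depend on
$\cH$, $\ell$, the generators and $n$ real examples.

\begin{theorem}\label{th:minimax}
For all $c\ge1$, $p\ge2$ and $n\ge1$, up to absolute constant factors,
\[
\mathcal R_c(n,p)\asymp\min\Big\{1,\ \Big(3-\frac2p-c\Big)_++\sqrt{p/n}\Big\}.
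\]
The lower bound holds for the squared loss on a finite domain.
\end{theorem}

The estimators of \cite{kst,aacssz} have the smaller constant $2$, and do not
return mixtures. For general discrepancies, that constant is incompatible
with the rate of Theorem~\ref{th:main}.

\begin{theorem}\label{th:log}
There is an absolute constant $C$ with the following property. For $p\ge6$
and $n\ge Cp$, there are a class $\cH$ of $[0,1]$-valued functions on a finite
set and $p$ generators such that, under the squared loss, every
distribution-valued estimator $\h\bQ$ satisfies, for some $\bP_r$,
\[
\disc(\h\bQ,\bP_r)\ge2D^*+\frac1C\sqrt{\frac{p\log(n/p)}{n}}
\qquad\text{with probability at least }1/3 .
\]
\end{theorem}

\section{Conclusion}

The weights of an ensemble can be learned from real data at the rate
$\sqrt{p/n}$ under every bounded discrepancy, and $3-2/p$ is the smallest
leading constant for which this is possible. The guarantee can be combined
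with that of \edgan\ at a constant cost. Our procedure works with exponentially
large nets, and we have not optimized its constants. It remains open whether
the same guarantee can be reached with polynomially many calls to an oracle
that computes discrepancies.

\begin{thebibliography}{99}\small
\bibitem{aacs} A.~Aamand, M.~Aliakbarpour, J.~Y. Chen, and S.~Silwal.
How fast can you find a good hypothesis? \emph{COLT}, 2026. arXiv:2509.03734.
\bibitem{aacssz} A.~Aamand, M.~Aliakbarpour, J.~Y. Chen, S.~Silwal,
R.~Stevens, and L.-Y. Zou. A good way to find good hypotheses.
arXiv:2612.03066, 2026.
\bibitem{adlam} B.~Adlam, C.~Cortes, M.~Mohri, and N.~Zhang. Learning GANs and
ensembles using discrepancy. \emph{NeurIPS}, 2019. arXiv:1910.08965.
\bibitem{baraud} Y.~Baraud. Tests and estimation strategies associated to some
loss functions. \emph{Probab. Theory Related Fields}, 2021. arXiv:2003.12544.
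\bibitem{bohnenblust} F.~Bohnenblust. Convex regions and projections in
Minkowski spaces. \emph{Ann. of Math.}, 1938.
\bibitem{bbekm} O.~Bousquet, M.~Braverman, K.~Efremenko, G.~Kol, and S.~Moran.
Statistically near-optimal hypothesis selection. \emph{FOCS}, 2021.
\bibitem{bkm} O.~Bousquet, D.~Kane, and S.~Moran. The optimal approximation
factor in density estimation. \emph{COLT}, 2019.
\bibitem{ratio} S.~Compton, G.~Lugosi, J.~Mourtada, J.~Qian, and
N.~Zhivotovskiy. Ratio covers of convex sets and optimal mixture density
estimation. arXiv:2602.16142, 2026.
\bibitem{dl} L.~Devroye and G.~Lugosi. \emph{Combinatorial Methods in Density
Estimation}. Springer, 2001.
\bibitem{grunbaum} B.~Gr\"unbaum. On some covering and intersection properties
in Minkowski spaces. \emph{Pacific J. Math.}, 1959.
\bibitem{hstv} H.~Huang, B.~A. Slomka, T.~Tkocz, and B.-H. Vritsiou. Improved
bounds for Hadwiger's covering problem via thin-shell estimates.
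arXiv:1811.12548.
\bibitem{kst} S.~Kale, A.~Shaeiri, and K.~Talwar. Statistically optimal and
near linear time hypothesis selection. arXiv:2611.30003, 2026.
\bibitem{kll} H.~K\"onig, D.~R. Lewis, and P.-K. Lin. Finite dimensional
projection constants. \emph{Studia Math.}, 1983.
\bibitem{ms} S.~Mahalanabis and D.~\v{S}tefankovi\v{c}. Density estimation in
linear time. \emph{COLT}, 2008.
\bibitem{mansour} Y.~Mansour, M.~Mohri, and A.~Rostamizadeh. Domain adaptation:
Learning bounds and algorithms. \emph{COLT}, 2009.
\bibitem{mcallester} D.~McAllester. PAC-Bayesian model averaging.
\emph{COLT}, 1999.
\bibitem{mp} V.~Milman and A.~Pajor. Entropy and asymptotic geometry of
non-symmetric convex bodies. \emph{Adv. Math.}, 2000.
\bibitem{mrt} M.~Mohri, A.~Rostamizadeh, and A.~Talwalkar. \emph{Foundations of
Machine Learning}, 2nd edition. MIT Press, 2018.
\bibitem{shamir} A.~Shamir. How to share a secret. \emph{Commun. ACM}, 1979.
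\bibitem{yatracos} Y.~Yatracos. Rates of convergence of minimum distance
estimators and Kolmogorov's entropy. \emph{Ann. Statist.}, 1985.
\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Structure of obstructions}

Let $u$ have precision $\sigma$, with $y,a,b$ as in \eqref{eq:prec}. Clipping
$y_f$ to $[-100,100]$ preserves \eqref{eq:prec}. We may therefore assume that
$L_f=v_f-y_f$ satisfies $|L_f|\le200$ on $\Lambda$. Define
\[
s_f=\min\{1+a_f,200\},\qquad R_\alpha=\min\{u(\alpha)+b_\alpha,200\},\qquad
A_f(\alpha)=\frac{L_f(\alpha)}{s_fR_\alpha}.
\]
Both $s_f$ and $R_\alpha$ lie in $[1,200]$. Also $|A_f(\alpha)|\le1$. This is
clear if either factor equals $200$, and otherwise it follows from
$(1+a)(u+b)\ge u+a+b$. Finally,
$s_fR_\alpha\le u(\alpha)+b_\alpha+200a_f$, so
\begin{equation}\label{eq:wbar}
\E_\mu[s_fR_\alpha]\le\E_\mu u+200\sigma\qquad\text{for }\mu\in\cM(u).
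\end{equation}

The next lemma is a stability version of the bound $2-2/p$ of
\cite{bohnenblust,grunbaum}. It compares a trace with a Frobenius norm, as is
classical for projection constants \cite{kll}, and keeps all the remainder
terms.

\begin{lemma}\label{lem:stab}
Let $\mu\in\cM(u)$ have atoms $(f_i,\alpha_i)$ of mass $\mu_i>0$, for
$i=1,\dots,m$. Write $A_{ij}=A_{f_i}(\alpha_j)$. Let $A^\circ_{ij}$ be $1$ if
$i=j$ and $-1$ otherwise.
\begin{enumerate}
\item[(a)] $V(\mu)\le\kappa\E_\mu u+400\sigma$.
\item[(b)] $\sum_{i,j}\mu_i\mu_j(1-|A_{ij}|)\le C\sigma$ and
$\sum_{i,j}\mu_i\mu_j(1+A_{ij})\le C(1/p+\sigma)$.
\item[(c)] If $m\le p$ and $\sigma\le1/2400$, there is a set $G$ of at least
$p-Cp^2\sigma$ indices such that every $j\in G$ has $\mu_j\ge1/(Cp)$ and
$\sum_{i\in G}|A_{ij}-A^\circ_{ij}|\le1/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $s_i=s_{f_i}$ and $R_i=R_{\alpha_i}$, and put
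\[
w=\sum_i\mu_is_iR_i\ge1,\qquad\nu_i=\mu_is_iR_i/w,\qquad
\zeta=V(\mu)/w,\qquad\tau=400\sigma .
\]
Then $\nu$ is a probability vector with $\nu_i/\mu_i\in[200^{-2},200^2]$, so it
suffices to prove (b) and (c) with $\nu$ in place of $\mu$. By
\eqref{eq:wbar}, $\zeta\ge\kappa-\tau$.

Let $B_{ij}=\sqrt{\nu_i\nu_j}A_{ij}$ and
$t=\operatorname{tr}B=\E_\mu L_f(\alpha)/w\le1$. Let $\phi$ be the unit vector
proportional to $(\sqrt{\nu_j}/R_j)_j$, so that
$\phi_j/\sqrt{\nu_j}\in[1/200,200]$. Taking $\beta=\alpha_j$ in the definition
of $V$ gives
\[
\zeta\le t-\frac1w\sum_i\mu_iL_{f_i}(\alpha_j)
=t-R_j\sum_i\frac{\nu_iA_{ij}}{R_i}.
\]
Averaging over $j$ with weights $\phi_j^2$, we obtain
\begin{equation}\label{eq:chi}
\chi:=-\phi^\top B\phi\ge\zeta-t\ge\zeta-1 .
\end{equation}

The vectors $(\sqrt{\nu_j}\,g(\alpha_j)/R_j)_j$, with $g$ affine on $\Delta$,
form a space of dimension at most $p$. It contains $\phi$ and all rows of $B$.
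Take any subspace of $\Rset^m$ of dimension $d\le p$ that contains $\phi$ and
these rows, and write the orthogonal projection onto it as
$\Pi+\phi\phi^\top$. Since $B=B(\Pi+\phi\phi^\top)$, we have
$\operatorname{tr}(B\Pi)=t+\chi\ge\zeta$.

Suppose that $\zeta\ge1$. Put $\theta=\zeta/(p-1)$ and
$Z=B+\chi\phi\phi^\top-\theta\Pi$. Expanding the Frobenius norm,
\[
\|Z\|_F^2=\|B\|_F^2-\chi^2+\theta^2(d-1)-2\theta(t+\chi)
\le\|B\|_F^2-\chi^2-\frac{\zeta^2}{p-1}-\theta^2(p-d).
\]
Rearranging,
\begin{equation}\label{eq:master}
\big(1-\|B\|_F^2\big)+\|Z\|_F^2+\theta^2(p-d)+\big(\chi^2-(\zeta-1)^2\big)
\le\frac{p}{p-1}\,\zeta(\kappa-\zeta).
\end{equation}
The four terms on the left are nonnegative, by $|A_{ij}|\le1$ and
\eqref{eq:chi}. Hence $\zeta\le\kappa$, which is also true if $\zeta<1$. With
\eqref{eq:wbar}, this proves (a).

Part (b) is trivial if $\sigma>1/2400$. So assume $\tau\le1/6$, which gives
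$\zeta\ge4/3-1/6=7/6$. Each of the four terms in \eqref{eq:master} is then at
most $2\tau$. The first equals $\sum\nu_i\nu_j(1-A_{ij}^2)$, which gives the
first half of (b). For the second half,
\[
200^{-2}\sum_{i,j}\nu_i\nu_j(1+A_{ij})
\le\sum_{i,j}\phi_i\phi_j\sqrt{\nu_i\nu_j}(1+A_{ij})
\le1-\chi\le2-\zeta\le\frac2p+\tau .
\]

For (c), take the subspace to be $\Rset^m$. Then $d=m$ and
$Z=B+(\chi+\theta)\phi\phi^\top-\theta I$, with $1/6\le\chi\le1$ and
$1/p\le\theta\le1$. By \eqref{eq:chi}, the fourth term of \eqref{eq:master} is
at least $(1-t)/3$. Thus $\sum_i\nu_i(1-A_{ii})\le6\tau$. If $i\ne j$ and
$A_{ij}\ge0$, then $Z_{ij}\ge\sqrt{\nu_i\nu_j}/C$, so the sum of $\nu_i\nu_j$
over these pairs is at most $C\tau$. If $A_{ij}<0$, then
$1+A_{ij}=1-|A_{ij}|$, which is controlled by (b). Together,
\begin{equation}\label{eq:near}
\sum_{i,j}\nu_i\nu_j|A_{ij}-A^\circ_{ij}|\le C\tau .
\end{equation}
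The third term of \eqref{eq:master} gives $p-m\le2p^2\tau$. We also have
$Z_{ii}\le C'\nu_i-1/p$ for an absolute $C'$, so at most $8p^2\tau$ indices
have $\nu_i<1/(2C'p)$. Discard them. By \eqref{eq:near}, the sum of
$|A_{ij}-A_{ij}^\circ|$ over pairs of remaining indices is at most $Cp^2\tau$.
Now discard every $j$ for which the sum over the remaining $i$ exceeds $1/4$.
There are at most $4Cp^2\tau$ of these. The indices left form $G$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:center}]
By the minimax theorem,
\[
\min_{\beta\in\Delta}\max_{f,\alpha}\,[v_f(\alpha)-v_f(\beta)-\kappa u(\alpha)]
=\max_\mu\,[V(\mu)-\kappa\E_\mu u].
\]
The last bracket is negative outside $\cM(u)$. On $\cM(u)$ it is at most
$400\sigma$, by Lemma~\ref{lem:stab}(a).
\end{proof}

\subsection{Compression}

We first show that a nonnegative random vector has low entropy at the scale of
its mean. The proof adapts the entropy approach of \cite{hstv} to the
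Milman--Pajor inequality \cite{mp}. The ratio covers of \cite{ratio} are a
related tool, used there to remove a logarithm in Kullback--Leibler
estimation. Inequalities between vectors are coordinatewise.

\begin{lemma}\label{lem:entropy}
Let $(X_f)_{f\in F}$ be nonnegative vectors in a subspace
$W\subset\Rset^\Lambda$ of dimension $d\ge1$. Let $f$ be random, with
$\E X_f\le\Phi$ for a positive vector $\Phi$. For every $\gamma\in(0,1]$, there
is a labeling of $F$ such that the label of $f$ has entropy at most
$d\log(12/\gamma)$, and $|X_f-X_{f'}|\le2\gamma\Phi$ whenever $f$ and $f'$ have
the same label.
\end{lemma}

\begin{proof}
Let $K\subset W$ be a convex body with $0$ in its interior. Let $H^*<\infty$ be
the supremum of the differential entropy $\Ent(Y)$ over centered random vectors
$Y\in K$ with bounded density. We claim that
\begin{equation}\label{eq:mp}
H^*\le d\log2+\log\vol(K\cap-K).
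\end{equation}
Take independent copies $Y,Y'$ of such a vector, and put $S=Y+Y'$. Then $S/2$ is
another such vector, so $\Ent(S)\le H^*+d\log2$. Given $S$, the vector $Y$ lies
in $K\cap(S-K)$. The volume of this set is log-concave in $S$ by the
Brunn--Minkowski inequality. Jensen's inequality therefore gives
$\Ent(Y\mid S)\le\log\vol(K\cap-K)$. Since
$2\Ent(Y)=\Ent(S)+\Ent(Y\mid S)$, taking the supremum over $Y$ proves
\eqref{eq:mp}.

Equip $W$ with the norm $|g|_\Phi=\max_\alpha|g(\alpha)|/\Phi(\alpha)$, with unit
ball $\mathcal B$. Take a maximal $\gamma$-separated subset of $\{X_f:f\in F\}$,
and label $f$ by a nearest point $\bar X_f$ of this subset. Then
$|X_f-\bar X_f|_\Phi\le\gamma$. Let $U$ be uniform on $\frac\gamma2\mathcal B$ and
independent of $f$, and put $Y=\bar X_f-\E\bar X_f+U$. The translates of
$\frac\gamma2\mathcal B$ have disjoint interiors, so $\Ent(Y)$ is the entropy of
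the label plus $\log\vol(\frac\gamma2\mathcal B)$. Since $\bar X_f\ge0$ and
$\E\bar X_f\le(1+\gamma)\Phi$, we have $Y\ge-3\Phi$. Apply \eqref{eq:mp} to
$K=\{g\in W:-3\Phi\le g\le T\Phi\}$ with $T$ large. As $K\cap-K=3\mathcal B$, the
label has entropy at most $d\log2+d\log(6/\gamma)$.
\end{proof}

We will also use the fact that a nonnegative integer variable of mean $x$ has
entropy at most $1+\log(1+x)$, the geometric law being extremal.

\begin{proof}[Proof of Proposition~\ref{prop:compress}]
If $\cM(u)$ is empty, take the identity map, the uniform $\pi$, and $c=b'=0$.
Assume from now on that it is not empty. A \emph{scheme} is a tuple
$(q,\pi,c,b')$ that satisfies \eqref{eq:approx} with a single map $q$. Steps
1--4 show that, for each $\mu\in\cM(u)$ and $\gamma\in(0,1/2]$, some scheme
satisfies
\begin{equation}\label{eq:single}
\E_\mu b'_\alpha\le C\gamma\sigma,\qquad
\E_\mu\log\frac1{\pi(q(f))}\le Cp\log\frac1\gamma .
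\end{equation}

\emph{Step 1: a reference obstruction.} The quantity
$V(\mu')-\kappa\E_{\mu'}u$ is the smallest of $p$ linear functions of $\mu'$,
one for each vertex of $\Delta$. As $\mu'$ varies, the vector of these $p$
values ranges over a polytope in $\Rset^p$. Its smallest coordinate is
maximized on a face of dimension at most $p-1$. By Carath\'eodory's theorem,
some maximizer $\mu^0$ has at most $p$ atoms, and $\mu^0\in\cM(u)$.

Replace $\mu$ by $(\mu+\mu^0)/2\in\cM(u)$. The integrands in \eqref{eq:single}
are nonnegative, so this costs at most a factor $2$. Define
\[
\Phi(\alpha)=\frac1p+\E_{f\sim\mu}[1+A_f(\alpha)].
\]
By Lemma~\ref{lem:stab}(b), $\E_\mu\Phi\le C(1/p+\sigma)$. The vectors $A_f$ lie
in the space $W=\{(g(\alpha)/R_\alpha)_{\alpha\in\Lambda}:g\text{ affine}\}$, of
dimension at most $p$. Steps 2 and 3 construct a number $\eta$ and a labeling of
$F$, of entropy at most $Cp\log(1/\gamma)$ under $\mu$, such that
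\begin{equation}\label{eq:label}
|A_f-A_{f'}|\le\eta\Phi\ \text{ for equal labels},\qquad
\eta\,\E_\mu\Phi\le C\gamma\sigma .
\end{equation}
Fix an absolute $c_1\in(0,1/2400]$ so small that $p\sigma<c_1$ implies
$|G|>2p/3$ in Lemma~\ref{lem:stab}(c).

\emph{Step 2: the case $p\sigma\ge c_1$.} Here $\E_\mu\Phi\le C\sigma$. Apply
Lemma~\ref{lem:entropy} to $X_f=1+A_f$, in dimension at most $p+1$. This gives
\eqref{eq:label} with $\eta=2\gamma$.

\emph{Step 3: the case $p\sigma<c_1$.} Here $\E_\mu\Phi\le C/p$. Let
$(f_i,\alpha_i)_{i\in G}$ be the atoms that Lemma~\ref{lem:stab}(c) provides for
$\mu^0$. Each has $\mu$-mass at least $1/(Cp)$, and $k=|G|\ge3$.

We first interpolate values at these atoms. The matrix
$A^\circ=2I-\mathbf1\mathbf1^\top$ on $G$ has inverse
$\frac12(I-\mathbf1\mathbf1^\top/(k-2))$, whose absolute row sums equal $1$.
For $z\in\Rset^G$, put $x_j=\sum_{i\in G}z_iA_{f_i}(\alpha_j)$. By
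Lemma~\ref{lem:stab}(c), $\|x-A^\circ z\|_\infty\le\frac14\|z\|_\infty$. Hence
$\|z\|_\infty\le\frac43\|x\|_\infty$, and $z\mapsto x$ is a bijection. From
$(A^\circ z)_j=2z_j-\sum_iz_i$ we also get $|\sum_iz_i|\le4\|x\|_\infty$. So for
every $x\in\Rset^G$, the vector $g_x=\sum_iz_iA_{f_i}\in W$ satisfies
$g_x(\alpha_j)=x_j$ on $G$, and
\begin{equation}\label{eq:interp}
|g_x|\le\frac43\|x\|_\infty\sum_{i\in G}(1+A_{f_i})+4\|x\|_\infty
\le Cp\|x\|_\infty\Phi .
\end{equation}
In particular, $W_0=\{g\in W:g(\alpha_j)=0\text{ for }j\in G\}$ has dimension at
most $p-k\le Cp^2\sigma$.

The label has three parts. The first is given by Lemma~\ref{lem:entropy}, for
$X_f=1+A_f$ and accuracy parameter $1$. Its entropy is at most $Cp$.

The second part records, for each $j\in G$, whether $A_f(\alpha_j)\ge0$, and the
integer $N_j=\lfloor(1-|A_f(\alpha_j)|)/(\gamma\sigma)\rfloor$. The atoms have
$\mu$-mass at least $1/(Cp)$, so Lemma~\ref{lem:stab}(b), applied to $\mu$, gives
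$\sum_{j\in G}\E_\mu N_j\le Cp/\gamma$. By subadditivity of entropy and concavity
of the logarithm, this part has entropy at most $Cp\log(1/\gamma)$.

For the third part, choose a representative $f^\circ$ in each cell of the
partition defined by the first two. For $f$ in that cell, $g=A_f-A_{f^\circ}$
satisfies $|g|_\Phi\le2$, and $x=(g(\alpha_j))_{j\in G}$ satisfies
$\|x\|_\infty\le\gamma\sigma$. Put $\eta_0=p\gamma\sigma<1$. By
\eqref{eq:interp}, $|g_x|_\Phi\le C\eta_0$. Thus $g-g_x$ lies in the ball of
radius $C$ in $(W_0,|\cdot|_\Phi)$. Cover this ball by at most
$(C/\eta_0)^{\dim W_0}$ balls of radius $\eta_0$, and record one that contains
$g-g_x$. Since $p\sigma<1$, the entropy of this part is at most
\[
Cp\cdot p\sigma\log\frac{C}{\gamma p\sigma}\le Cp\log\frac1\gamma .
\]
If all three parts agree for $f$ and $f'$, then $|A_f-A_{f'}|_\Phi\le C\eta_0$.
This gives \eqref{eq:label} with $\eta=C\eta_0$.

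\emph{Step 4: from labels to a scheme.} Append
$\lfloor(s_f-1)/(\gamma\sigma)\rfloor$ to the label. Its mean is at most
$1/\gamma$ by \eqref{eq:prec}, so the entropy remains at most
$Cp\log(1/\gamma)$. Let $q(f)$ be a fixed representative of the label of $f$.
Then
\[
|L_f(\alpha)-L_{q(f)}(\alpha)|
=R_\alpha|s_fA_f(\alpha)-s_{q(f)}A_{q(f)}(\alpha)|
\le200\big(200\eta\Phi(\alpha)+\gamma\sigma\big)=:b'_\alpha .
\]
Put $c_f=y_f-y_{q(f)}$. Let $\pi$ be the average of the law of $q(f)$ and the
uniform law on $F$. Then $-\E_\mu\log\pi(q(f))$ is at most the entropy of the
label plus $\log2$. This proves \eqref{eq:single}.

\emph{Step 5: all obstructions at once.} Fix $\gamma$ to be a small absolute
constant. By \eqref{eq:single}, there is an absolute $C_2$ such that each
$\mu\in\cM(u)$ has a scheme whose cost
\[
\E_\mu\Big[\frac{6b'_\alpha}{\sigma}+\frac1{C_2p}\log\frac1{\pi(q(f))}\Big]
\]
is at most $2$. For a fixed scheme, the cost is linear and continuous in $\mu$.
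By compactness, there is a finite family of schemes in which every
$\mu\in\cM(u)$ finds one of cost less than $3$. Since $\cM(u)$ is convex, the
minimax theorem provides weights $\lambda_\omega$ on this family whose average
cost is at most $3$ for all $\mu\in\cM(u)$. Average $c$ and $b'$ with these
weights. The proposition follows with $C_0=3C_2$.
\end{proof}

\subsection{Learning guarantees}

We use a standard bound of PAC-Bayesian type \cite{mcallester}.

\begin{lemma}\label{lem:conc}
Let $\pi_\omega$ be finitely many positive probability vectors on a finite set of
functions, each with values in an interval of length $1$. Let $\lambda$ be a
probability vector and $\delta'\in(0,1)$. Let $\h\bP$ be the empirical
distribution of $m$ draws from $\bP$. There is a random variable $\xi\ge0$, with
$\Pr(\xi>0)\le\delta'$ and $\E\xi\le\sqrt{\delta'/m}$, such that for all choices
of functions $(g_\omega)$,
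\[
\Big|(\h\bP-\bP)\sum_\omega\lambda_\omega g_\omega\Big|\le
\sqrt{\frac{-\sum_\omega\lambda_\omega\log\pi_\omega(g_\omega)
+\log(3/\delta')}{m}}+\xi .
\]
\end{lemma}

\begin{proof}
Put $e_g=\h\bP g-\bP g$. Hoeffding's inequality gives
$\E\exp(me_g^2)\le1+\int_1^\infty2x^{-2}dx=3$. Hence
$Y=\sum_\omega\lambda_\omega\sum_g\pi_\omega(g)\exp(me_g^2)$ has mean at most $3$.
By Jensen's inequality,
\[
m\Big(\sum_\omega\lambda_\omega e_{g_\omega}\Big)^2
+\sum_\omega\lambda_\omega\log\pi_\omega(g_\omega)\le\log Y .
\]
Define $\xi$ by $m\xi^2=\max\{0,\log(\delta'Y/3)\}$. Markov's inequality bounds
$\Pr(\xi>0)$, and $m\xi^2\le\delta'Y/3$ bounds $\E\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $M=1$. We show that, for all $\alpha\in\Delta$,
\begin{equation}\label{eq:goal}
\|\h\beta-\alpha\|\le\kappa D(\alpha)+C\e+2\xi ,
\end{equation}
where $\xi\ge0$ satisfies $\Pr(\xi>0)\le\delta$ and $\E\xi\le4/\sqrt n$. Both
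claims then follow from $D(\h\beta)\le D(\alpha)+\|\h\beta-\alpha\|$.

If $\e>1/2$, any output satisfies \eqref{eq:goal}. If $p=2$, choose $f\in\cF$
with $\bP_1f-\bP_2f\ge\disc(\bP_1,\bP_2)-\e$. Let $\bP_{\h\beta}f$ be the
projection of the empirical mean $\h\bP_rf$ onto the interval
$\{\bP_\alpha f:\alpha\in\Delta\}$. Then
\[
\|\h\beta-\alpha\|\le|\bP_{\h\beta}f-\bP_\alpha f|+\e
\le D(\alpha)+|\h\bP_rf-\bP_rf|+\e,
\]
and Lemma~\ref{lem:conc} gives \eqref{eq:goal}. Assume now $p\ge3$ and
$\e\le1/2$.

\emph{The sets $F_0$ and $F$ exist.} After taking the quotient by the null space
of $\|\cdot\|$, the functionals $x\mapsto\sum_kx_k\bP_kf$, $f\in\cF$, lie in the
dual unit ball of a normed space of dimension at most $p-1$. A maximal
$0.1$-separated family of them has at most $21^{p-1}$ elements, and yields
$F_0$. A maximal $\e$-separated family is finite, and yields $F$ because
$\|\alpha-\beta\|\le1$.

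\emph{The lower bound $u$ is valid.} Apply Lemma~\ref{lem:conc} to block $0$, with
the uniform law on $F_0$. Apply it also to each block $j\ge1$, conditionally on
the blocks used earlier. Use $\delta'=\delta_j$, and let $\xi=\sum_j\xi_j$ be the
sum of the resulting variables. Then $\Pr(\xi>0)\le\sum_j\delta_j\le\delta$. Since
$m_j\ge n2^{-j-2}$, we have $\E\xi\le\sum_j2^{-j/2}/\sqrt n\le4/\sqrt n$.

Put $D^+=D+C_1\e+\xi$. For a large absolute $C_1$, block $0$ gives
$d_0+\e\le D^+$ on $\Delta$. In round $j$, the function $\tilde f$ is a convex
combination of elements of $\cF$, so
\[
|\bP_\alpha\tilde f-\h\bP^{(j)}\tilde f|\le D(\alpha)+\rho a'_f+\xi_j .
\]
Thus $\rho u\le D^+$ on $\Lambda$ at all times. By \eqref{eq:nets}, we also have
\begin{equation}\label{eq:far}
0.9\|\alpha-\alpha_0\|\le d_0(\alpha)+\rho\le D^+(\alpha)+\rho
\qquad(\alpha\in\Delta).
\end{equation}
(To make all choices measurable, round the empirical means of the functions in
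$F_0\cup F$ to multiples of $1/n$. The algorithm then has finitely many possible
inputs, and only $C_1$ changes.)

\emph{The precision improves.} Initially $u\ge1$ has precision $100$, with $y=a=0$
and $b=100$. In round $j$, put
$y'_f=c_f+(\h\bP^{(j)}\tilde f-\bP_{\alpha_0}\tilde f)/\rho$. By
\eqref{eq:approx}, the updated function $u'$ satisfies
\[
|v_f(\alpha)-y'_f|\le
b'_\alpha+\rho^{-1}|\bP_\alpha\tilde f-\h\bP^{(j)}\tilde f|
\le u'(\alpha)+a'_f+b'_\alpha .
\]
For $\mu\in\cM(u')\subset\cM(u)$, Proposition~\ref{prop:compress} and Jensen's
inequality show that $\E_\mu[a'_f+b'_\alpha]$ is at most the updated $\sigma$. So
$u$ has precision $\sigma$ at all times. Since $\rho\le2$ and $2^{-J}\le4/n$, the
final value satisfies
\[
\rho\sigma\le200\cdot2^{-J}+\sum_{j=1}^J2^{1-j}
\sqrt{\frac{2^{j+2}(C_0p+\log(3/\delta_j))}{n}}\le C\e .
\]

\emph{The output when $\min u\ge5$.} On the ball
$\|\alpha-\alpha_0\|\le100\rho$, the net property gives
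$D^+(\alpha)\ge5\rho-\e$. Outside the ball, the same holds by \eqref{eq:far}.
Substituting $\rho\le(D^+(\alpha)+\e)/5$ into \eqref{eq:far} gives
$\|\alpha-\alpha_0\|\le\frac43D^+(\alpha)+\e$. As $4/3\le\kappa\le2$, this proves
\eqref{eq:goal}.

\emph{The output when $\min u<5$.} Proposition~\ref{prop:center} and
\eqref{eq:nets} give
\begin{equation}\label{eq:onnet}
\|\alpha-\h\beta\|\le\kappa\rho u(\alpha)+C\e\qquad(\alpha\in\Lambda).
\end{equation}
Since $\rho u\le D^+$ and $\Lambda$ is an $\e$-net, \eqref{eq:goal} holds on the
ball. Next, choose $\alpha_1\in\Lambda$ with $u(\alpha_1)<5$. As $u$ never
decreases, $d_0(\alpha_1)<5\rho$, and \eqref{eq:far} gives
$\|\alpha_1-\alpha_0\|\le7\rho$. By \eqref{eq:onnet},
$\|\h\beta-\alpha_0\|\le17\rho+C\e$. If $t=\|\alpha-\alpha_0\|>100\rho$, then
\eqref{eq:far} gives
\[
\kappa D^+(\alpha)\ge\tfrac43(0.9t-\rho)\ge t+17\rho\ge\|\alpha-\h\beta\|-C\e .
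\]
So \eqref{eq:goal} holds outside the ball as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:both}]
For a $[0,M]$-valued class $\cG$ and a sample $S$ of size $m$, with probability
at least $1-\delta'$,
\[
\sup_{g\in\cG}(\bP g-\h\bP g)\le\Rad_S(\cG)+3M\sqrt{\log(2/\delta')/(2m)}
\]
\cite[Theorem~3.3]{mrt}. Apply this to $\ell_\cH$ and to $M-\ell_\cH$ on each of
the $p+1$ samples, with $\delta'=\delta/(4(p+1))$. With probability at least
$1-\delta/2$, for every $\alpha$, the empirical mixture is within $\Gamma_g$ of
$\bP_\alpha$, and $|\h D(\alpha)-D(\alpha)|\le\Gamma:=\Gamma_r+\Gamma_g$. Apply
Theorem~\ref{th:main} conditionally on the synthetic samples. Outside a further
event of probability $\delta/2$,
\[
D(\h\beta)\le\Gamma_g+(1+\kappa)(D^*+\Gamma_g)+CM\e
\le(1+\kappa)D^*+4\Gamma_g+CM\e .
\]
If $\h\beta$ is rejected, then
$D(\h\alpha)\le\h D(\h\alpha)+\Gamma<\h D(\h\beta)-\Gamma\le D(\h\beta)$. So
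$D(\tilde\alpha)\le D(\h\beta)$ in both cases. In both cases we also have
$\h D(\tilde\alpha)\le\h D(\h\alpha)+2\Gamma\le D^*+3\Gamma$, and hence
$D(\tilde\alpha)\le D^*+4\Gamma$.
\end{proof}

\subsection{Lower bounds}

As in \cite{bkm,aacs}, we use real distributions with a fine structure that $n$
examples cannot reveal. We build that structure from Shamir's secret sharing
\cite{shamir}. In this subsection, $\tau=1/64$.

\begin{lemma}\label{lem:hide}
Let $\cG=-\cG$ be a finite class of $[-1,1]$-valued functions on a finite set
$\cX_0$, and let $d_\cG(\bP,\bQ)=\max_{g\in\cG}(\bP g-\bQ g)$. Let
$\bQ_1,\dots,\bQ_p$ be distributions on $\cX_0$, with mixtures $\bQ_\alpha$. For
$z$ in a finite set, let $\bT_z$ be a distribution on $\cX_0$ and let
$\alpha_z\in\Delta$. Assume $d_\cG(\bT_z,\bQ_{\alpha_z})\le t$ for all $z$, where
$t\in[1/4,1]$.

For all $n$ and $\eta>0$, there are a class $\cH$ of $[0,1]$-valued functions on a
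finite product $\cX_0\times\cX_1$, generators $\bP_k$ with first marginals $\bQ_k$,
and a random pair $(z,\bP_r)$ with $z$ uniform, such that under the squared loss:
\begin{enumerate}
\item[(i)] given $z$, the first coordinates of the sample are $n$ independent draws
from $\bT_z$, and the second coordinates are independent of $z$ and of these draws;
\item[(ii)] $D^*\le\tau t+\eta$;
\item[(iii)] for every estimator $\h\bQ$, with first marginal $\h\bQ_0$, there is
$\xi\ge0$ with $\E\xi\le\eta$ and
$\disc(\h\bQ,\bP_r)\ge\tau\big(t+d_\cG(\h\bQ_0,\bQ_{\alpha_z})\big)-\xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Identify the indices $z$ with elements of a large finite field $\bK$. Let
$\cX_1=\bK^2$, and let $\bP_k$ be the product of $\bQ_k$ and the uniform law.
Consider the polynomials $\psi$ of degree at most $n+1$ whose coefficient $z(\psi)$
of degree $n+1$ is one of the indices. Let $\bP^\psi$ be the product of
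$\bT_{z(\psi)}$ and the uniform law on the graph of $\psi$. Choose $\psi$ uniformly,
and put $z=z(\psi)$ and $\bP_r=\bP^\psi$. Given $z$, the values of $\psi$ at any
$n+1$ distinct points are independent and uniform. This proves (i).

For each $g\in\cG$, each such $\psi$, and each $I\subset\bK$ with $|I|\le n$, define
\[
f_{g,\psi,I}(x,i,j)=\begin{cases}
\bQ_{\alpha_{z(\psi)}}g+t&\text{if }j=\psi(i)\text{ and }i\notin I,\\
g(x)&\text{otherwise.}\end{cases}
\]
These functions take values in $[-2,2]$. Let $\cH$ consist of $0$ and all the
functions $\sqrt{1/2+\tau f_{g,\psi,I}}$. Then $\ell_\cH$ consists of the functions
$1/2+\tau f_{g,\psi,I}$ and of functions with values in
$[0,16\tau^2]\subset[0,\tau t]$.

Two distinct graphs share at most $n+1$ points. So for $f=f_{g,\psi,I}$, up to
errors $O(n/|\bK|)$,
\[
\bP_\alpha f=\bQ_\alpha g,\qquad
\bP^\psi f=\bQ_{\alpha_{z(\psi)}}g+t,\qquad
\bP^{\psi'}f=\bT_{z(\psi')}g\quad(\psi'\ne\psi).
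\]
Hence $D(\alpha_z)\le\tau t+O(n/|\bK|)$, which proves (ii) for large $\bK$.

For (iii), take $f=f_{g,\psi,I}$ with the true $\psi$, with $g$ maximizing
$\bQ_{\alpha_z}g-\h\bQ_0g$, and with $I$ the set of observed coordinates $i$. We have
\[
\h\bQ f\le\h\bQ_0g+3\,\h\bQ\{j=\psi(i),\ i\notin I\}.
\]
Given $z$, the sample and $\h\bQ$, each $\psi(i)$ with $i\notin I$ is uniform. So the
last term has mean at most $3/|\bK|$. Since
$\disc(\h\bQ,\bP_r)\ge\tau(\bP^\psi f-\h\bQ f)$, part (iii) follows for large $\bK$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:minimax}]
The upper bound follows from Theorem~\ref{th:main} with $\delta=1/2$, and from
$D\le1$. For the lower bound, it suffices to treat the two terms separately.

First take $\bP_k$ to be the point mass at $k$ on $\{1,\dots,p\}$, with all
$\{0,1\}$-valued hypotheses. Then $D^*=0$, and the task is to estimate a
distribution on $p\ge2$ points in total variation. The minimax expected error of
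that task is at least $\min\{1,\sqrt{p/n}\}/C$, a classical consequence of
Assouad's lemma (see \cite[Chapter~15]{dl}).

Next, apply Lemma~\ref{lem:hide} with $\cX_0=\{0,\dots,p\}$ and $t=1$. Let $\bQ_k$
be the point mass at $k$. For $z\in\{1,\dots,p\}$, let $\bT_z$ be the point mass at
$0$, and let $\alpha_z$ be the $z$th vertex of $\Delta$. Let $\cG=\{\pm g_z\}$, where
$g_z$ equals $1$ at $z$, $0$ at $0$, and $-1$ elsewhere. Then
$d_\cG(\bQ_{\h\beta},\bQ_z)\ge2(1-\h\beta_z)$. By (i), $\h\beta$ is independent of
$z$, so $\E\h\beta_z=1/p$. By (ii) and (iii),
\[
\E[D(\h\beta)-cD^*]\ge\tau(3-2/p-c)-(c+1)\eta .
\]
Letting $\eta\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:log}]
Put $k=\lfloor p/6\rfloor$ and $\gamma^2=k\log(n/k)/(10n)$. We take $n/k$ larger
than an absolute constant; in particular $\gamma\le1/2$. Let $U$ be a maximal
$\sqrt{3k\gamma}$-separated subset of $[0,1]^k$ in the Euclidean norm. A ball of this
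radius has volume at most $(52\gamma)^{k/2}$, so
$|U|\ge(52\gamma)^{-k/2}\ge(n/k)^{k/5}$. Since $0\le\cos x\le1-x^2/3$ on $[-1,1]$,
distinct $\theta,\theta'\in U$ satisfy
\begin{equation}\label{eq:pack}
0\le\frac1k\sum_i\cos(\theta_i-\theta'_i)\le1-\gamma .
\end{equation}

Let $\cX_0$ be the disjoint union of two sets. The first consists of the $6k$ points
$(s,i,l)$ with $s\in\{\pm1\}$, $1\le i\le k$ and $l\in\{0,1,2\}$. The second is the
cube of sign vectors $x=(x_{s,\theta})$ indexed by $\{\pm1\}\times U$. The
distributions $\bQ_1,\dots,\bQ_p$ are the point masses on the first set, with
repetitions if $p>6k$.

For $z=(s,\theta)$, let $\bQ_{\alpha_z}$ give mass
$(1+\cos(\theta_i-2\pi l/3))/(3k)$ to each point $(s,i,l)$. Under $\bT_z$, let the
coordinates of $x$ be independent and centered, except that $x_z$ has mean $\gamma$.
For each pair $(\theta^+,\theta^-)\in U^2$, include $\pm g$ in $\cG$, where
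\[
g(s,i,l)=s\cos(\theta^s_i-2\pi l/3),\qquad
g(x)=(x_{+,\theta^+}-x_{-,\theta^-})/2 .
\]
For $z=(s,\theta)$, we then have
\[
\bQ_{\alpha_z}g=\frac{s}{2k}\sum_i\cos(\theta_i-\theta_i^s),\qquad
\bT_zg=\frac{s\gamma}2\,\mathbf1\{\theta=\theta^s\}.
\]
By \eqref{eq:pack}, Lemma~\ref{lem:hide} applies with $t=(1-\gamma)/2$.

The same formula gives $d_\cG(\bQ_{\alpha_z},\bQ_{\alpha_{z'}})\ge1$ whenever $z$ and
$z'$ have opposite signs. So if $d_\cG(\h\bQ_0,\bQ_{\alpha_z})<1/2$, then $\h\bQ_0$
determines the sign $s$ of $z$. For each $s$, the $\chi^2$-divergence of
$|U|^{-1}\sum_\theta\bT_{s,\theta}^{\otimes n}$ from the law of $n$ uniform points of
the cube is
\[
\frac{(1+\gamma^2)^n-1}{|U|}\le(n/k)^{-k/10}\le\frac1{100}.
\]
The two mixtures are therefore within $1/10$ of each other in total variation. By (i),
no rule finds $s$ with probability above $0.55$. Hence, with probability at least
$0.45$,
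\[
\disc(\h\bQ,\bP_r)\ge\tau(t+1/2)-\xi\ge2D^*+\tau\gamma/2-2\eta-\xi .
\]
For small $\eta$, Markov's inequality shows that
$\disc(\h\bQ,\bP_r)\ge2D^*+\tau\gamma/4$ with probability at least $1/3$. This holds
for the random $\bP_r$, and therefore for one of its values. Finally,
$\gamma\ge\sqrt{p\log(n/p)/n}\,/\,C$.
\end{proof}

\end{document}
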